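\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\title{Identifiability of Latent Dynamic Systems of Unknown Order: A Factorization Theory for Controllable Canonical Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent model in controllable canonical form is known to recover the hidden state up to scaling when its order equals the order of the plant. We ask what is learned when the order has to be searched for. For smooth, reversible, single-input affine nonlinear systems with bounded coefficients, we classify the models that attain zero prediction loss at every order. Each is the front part of a cascade decomposition of the plant and is determined by its poles. Our main theorem shows that any two are related by one explicit exchange with a \emph{linear} stage. Hence identifiability fails at a given order only if the plant contains a linear stage whose poles can be traded. We also obtain analogues of both of Ritt's theorems on the composition of polynomials: all complete cascade decompositions have the same length and are connected by such exchanges. These results are global. A rational system of order three shows that their local versions are false.
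\end{abstract}

\section{Introduction}

A spacecraft or robot that is controlled from images has to infer its state together with the law that moves this state. Such a model is trustworthy only if accurate prediction forces the learned variables to be related to the true ones in a known way. For deterministic mechanisms, Ahuja et al.\ \cite{ahuja1,ahuja2} obtained guarantees of this kind from equivariance and from sparse perturbations. Zhang and Xie \cite{zx} reached high-order systems by putting both the plant and the model in controllable canonical form. They proved that zero prediction loss identifies the latent state up to scaling.

Their theorems take the order of the plant as given, and they suggest searching for it during training when it is not. However, a model of the wrong order can also predict without error. For a linear plant, each real factor of the characteristic polynomial gives such a model, and different factors give different representations. For a nonlinear plant, it is not evident how many such models exist, how two of them are related, or whether nonlinearity creates new ambiguities.

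In this work, we answer these questions for single-input systems under assumptions (A1) and (A2) below. The contributions are as follows.
\begin{itemize}
\item The true order is the largest order that attains zero loss. Every zero-loss model is the front part of a cascade and is determined up to scaling and offset by its poles (Theorem \ref{thm:one}).
\item Apart from common stages, any two zero-loss models come from the identity
\[
L\circ(R+N\circ L)=(R+L\circ N)\circ L,
\]
where $L$ and $R$ are linear. If the two orders agree, then $N$ is linear too (Theorem \ref{thm:two}). This is the main result.
\item Complete cascade decompositions are unique up to these exchanges. This gives a necessary and sufficient condition for identifiability at each order, and a sharp bound on the number of representations (Theorem \ref{thm:three}).
\end{itemize}

\section{Related Work}

\subsection{Identifiable Representation Learning for Dynamic Processes}
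The closest work is \cite{zx}, whose model class and loss we use. Step 1 in the proof of Theorem \ref{thm:one} adapts its argument to unequal orders. Its continuous-time sequel \cite{zx2} also assumes that the order is known. Recent work studies the identifiability of predictive world models \cite{klindt,controlled}, and order estimation continues to be studied for linear systems \cite{broucke}. We know of no earlier classification of the exact nonlinear models of all orders.

\subsection{Decomposition of Polynomials and Difference Equations}
Ritt \cite{ritt} proved that all complete decompositions of a complex polynomial have the same length, and he listed the exchanges that connect them. His two theorems are the pattern for Theorem \ref{thm:three}. For linear difference operators, the invariance of length is due to Ore \cite{ore}. Cascade factorizations of nonlinear difference equations are studied by Sedaghat \cite{sedaghat}, and those of binary shift registers go back to \cite{green}. Factorization of nonlinear differential equations and of difference polynomials is treated in \cite{tsarev,gao}. Boyd and Chua \cite{boyd} proved uniqueness for a memoryless nonlinearity placed between two linear systems. Our stages are themselves nonlinear dynamic systems.

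The identity displayed above is elementary. It is a version of the relation $x(1+yx)=(1+xy)x$ from ring theory \cite{cohn}. What we prove is that no other exchange can occur. Table \ref{tab} compares the settings.

\begin{table}[h]
\caption{Uniqueness results for representations and decompositions.}
\label{tab}
\centering
\begin{tabular}{ccccc}
\hline
Work & Nonlinear & Dynamic & All orders or degrees & Ambiguity\\
\hline
\cite{ritt} & $\checkmark$ & $\times$ & $\checkmark$ & power and Chebyshev exchanges\\
\cite{ore} & $\times$ & $\checkmark$ & $\checkmark$ & similarity of factors\\
\cite{zx,zx2} & $\checkmark$ & $\checkmark$ & $\times$ & scaling/componentwise\\
This work & $\checkmark$ & $\checkmark$ & $\checkmark$ & exchange with a linear stage\\
\hline
\end{tabular}
\end{table}

\subsection{Geometric Control Theory}
The local relation between cascades and invariant distributions is classical; see, e.g., \cite{krener}. The input vector fields used below are standard for invertible discrete-time systems \cite{js}. We need a global form of this relation in which both parts of the cascade remain in affine canonical form, and we prove it in Lemma \ref{lem:quotient}.

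\section{Materials and Methods}

\subsection{Representation and Model Learning with Unknown Order}

\paragraph{Latent Dynamic Systems}
Smooth means $C^\infty$, and $\partial_i$ denotes the derivative in argument number $i$, counted from zero. The plant is
\begin{equation}
q_{t+n}=F(z_t)+b(z_t)u_t,\qquad z_t=(q_t,\dots,q_{t+n-1}),\qquad x_t=g(z_t),
\label{plant}
\end{equation}
where $F$ and $b$ are smooth and $g$ is an unknown smooth embedding. We write $z_{t+1}=\Phi_{u_t}(z_t)$ and $\Phi=\Phi_0$. We assume:
\begin{itemize}
\item[(A1)] $0<\inf|b|\le\sup|b|<\infty$ and $\inf|\partial_0F|>0$.
\item[(A2)] $|F(z)|\le C|z|$ for some constant $C$.
\end{itemize}
In \cite{zx}, $F=\sum_i a_i(z)q_{i-1}$ with bounded $a_i$, which gives (A2), and $b$ has the same bounds as here. The condition on $\partial_0F$ replaces their lower bound on $|a_1|$. The two agree for linear plants. For nonlinear plants ours is an additional requirement, and it makes $\Phi$ a diffeomorphism.

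\paragraph{Representation and Model Learning}
The learner chooses an order $m\ge1$, a smooth encoder $f$ with values in $\R^m$, and a model $\hat\Phi_u$ of the form (\ref{plant}) with order $m$. Its functions $\hat F$ and $\hat b$ are smooth, $\hat F$ has bounded coefficient functions like $F$, and $\inf|\hat b|>0$. The loss is
\[
\mathbb E\,\|f(x_{t+1})-\hat\Phi_{u_t}(f(x_t))\|^2,
\]
where $(z_t,u_t)$ has full support in $\R^n\times(-U,U)$. We call the model \emph{exact} if the loss is zero. With $\tau=f\circ g$, this means
\begin{equation}
\tau\circ\Phi_u=\hat\Phi_u\circ\tau,\qquad |u|<U.
\label{exact}
\end{equation}
The point $\tau(0)$ is fixed by $\hat\Phi_0$, so its coordinates are equal. We subtract this offset from the learned coordinates and assume $\tau(0)=0$. Then $\hat F$ still satisfies (A2). Two exact models are \emph{equivalent} if their encoders differ by a nonzero scalar factor.

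\paragraph{Cascades}
A \emph{stage} of order $n\ge0$ is a smooth function $G(q_0,\dots,q_n)$ that vanishes at the origin and is affine in $q_n$ with nowhere vanishing slope. Thus $G=(q_n-F)/b$, and we call $b$ its gain. A stage acts on sequences by $(Gq)_t=G(q_t,\dots,q_{t+n})$, so (\ref{plant}) reads $Gq=u$.

We write $KH$ for the composition of two stages. It is a stage, the orders add, and it describes the cascade $Kp=u$, $Hq=p$. A stage of order zero is a nonzero scalar. A linear stage is a polynomial in the shift $(Sq)_t=q_{t+1}$. Let $P_G$ be the monic polynomial such that $P_G(S)$ is proportional to the linear part of $G$ at the origin. Its roots are the \emph{poles} of $G$, and $P_{KH}=P_KP_H$.

Stages cancel on the right, because any finite block of $Hq$ can be prescribed. They also cancel on the left, because each stage maps the sequences that vanish in the far past injectively to such sequences.

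A stage is \emph{regular} if it satisfies (A1), and \emph{admissible} if it also satisfies (A2). Scalars count as admissible. For a regular stage, (A2) is equivalent to $|G(q)|\le C'|q|$, and this bound is preserved by composition.

Suppose $G=KH$, where $K=(p_m-\hat F)/\hat b$ has order $m$ and $H=(q_r-\alpha)/\beta$ has order $r=n-m$. We associate with this factorization
\begin{equation}
\tau=(p_0,\dots,p_{m-1}),\qquad p_t=H(q_t,\dots,q_{t+r}),\qquad E=\ker D\tau .
\label{tau}
\end{equation}
Then (\ref{exact}) holds for all real $u$. Put $w=(q_0,\dots,q_{r-1})$ and $y=(q_m,\dots,q_{n-1})$. The triangular map $z\mapsto(w,\tau(z))$ is a diffeomorphism, and
\begin{equation}
b(z)=\beta(y)\hat b(\tau(z)),\qquad F(z)=\alpha(y)+\beta(y)\hat F(\tau(z)).
\label{product}
\end{equation}

\begin{lemma}
\label{lem:factor}
Let $G=KH$ be regular, with $m,r\ge1$. Then $K$ and $H$ are regular, and $\partial_0\beta=0$. If $G$ and $K$ are admissible, then so is $H$.
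\end{lemma}

\begin{proof}
Differentiating (\ref{product}) gives
\begin{equation}
\partial_0F(z)=\beta(y)\,(\partial_0\hat F)(\tau(z))\,\partial_0H(q_0,\dots,q_r).
\label{d0}
\end{equation}
So $\partial_0H$ never vanishes. It is affine in $q_r$ with slope $\partial_0(1/\beta)$. Hence $\partial_0\beta=0$ and $\partial_0H=-\partial_0\alpha(w)/\beta(w)$.

Fix $q_1,\dots,q_{n-1}$ and let $|q_0|\to\infty$. Then $|F|\to\infty$, so $|p_0|\to\infty$ by (\ref{product}). Thus $H$ is a bijection of $\R$ in its first argument. Solving backwards shows that $z\mapsto(y,\tau(z))$ is onto. By (\ref{product}), both $|\beta|$ and $|\hat b|$ are therefore bounded above and away from zero. Since $w$ and $\tau(z)$ also vary independently, (\ref{d0}) bounds $|\partial_0\hat F|$ and $|\partial_0\alpha|$ away from zero.

For the last claim, extend $w$ by zeros to a sequence $q$. The entries of $u=Gq$ are $O(|w|)$. The sequence $p=Hq$ vanishes for $t<-r$ and solves $Kp=u$. Iterating this recurrence $r+1$ times gives $p_0=O(|w|)$. Finally, $p_0=-\alpha(w)/\beta(w)$.
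\end{proof}

\paragraph{Input Vector Fields}
For a regular stage of order $n\ge1$, define
\[
V_0=(b\circ\Phi^{-1})\,\partial_{n-1},\qquad V_j=\Phi^j_*V_0 .
\]
These fields are complete because $V_0$ is bounded. Regard $q_t=q_0\circ\Phi^t$ as a function on $\R^n$ for every integer $t$. Then
\begin{equation}
\begin{gathered}
V_jq_t=0\quad(0\le t+j\le n-2),\\
V_jq_{n-1-j}=b\circ\Phi^{-j-1},\qquad V_0q_{-1}=(b/\partial_0F)\circ\Phi^{-1}.
\end{gathered}
\label{fields}
\end{equation}
For $j\le n$, the fields $V_0,\dots,V_{j-1}$ therefore form a frame of the involutive distribution
\[
\Delta_j=\spn\{\partial_{n-j},\dots,\partial_{n-1}\}.
\]
Let $\Gamma_j$ be the group generated by their flows. It preserves $q_0,\dots,q_{n-j-1}$. It acts transitively on each common level set of these coordinates, since its orbits there are open. For a factorization, (\ref{exact}) shows that $\tau$ projects $V_j$ to the corresponding field $\hat V_j$ of $K$.

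A smooth distribution $E$ of constant rank is \emph{invariant} if
\[
D\Phi_u(z)E(z)\subset E(\Phi_u(z))\qquad\text{for all }z\in\R^n,\ u\in\R .
\]
It is then preserved by $\Phi$ and by $\Phi_u\circ\Phi^{-1}=\mathrm{id}+uV_0$. Differentiating at $u=0$ gives $[V_0,E]\subset E$. Hence every $\Gamma_j$ preserves $E$. The distribution in (\ref{tau}) is invariant and involutive.

We can now describe all exact models.

\begin{theorem}
\label{thm:one}
Let $G$ be an admissible plant of order $n$.
\begin{enumerate}
\item No exact model has order $m>n$. The exact models of order $m\le n$ are the factorizations $G=KH$ into admissible stages with $K$ of order $m$. The encoder is given by (\ref{tau}).
\item For two such factorizations $G=KH=K'H'$, the polynomial $P_{K'}$ divides $P_K$ if and only if $K=K'M$ and $H'=MH$ for an admissible stage $M$.
\end{enumerate}
In particular, exact models with the same poles are equivalent.
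\end{theorem}

\begin{proof}
There are two steps:
\begin{itemize}
\item Step 1 turns (\ref{exact}) into a factorization.
\item Step 2 compares two factorizations through their distributions.
\end{itemize}

\textbf{Step 1.} Let $\tau=(p_0,\dots,p_{m-1})$ satisfy (\ref{exact}), and put $r=n-m$. For $t<m-1$ we have $p_t\circ\Phi_u=p_{t+1}$. Differentiate at $u=0$ and use that $\Phi$ is onto. This shows that $p_t$ does not depend on its last argument, and so
\[
p_t(q_1,\dots,q_{n-1},\,\cdot\,)=p_{t+1}(0,q_1,\dots,q_{n-1}).
\]
By downward induction, $p_t$ depends only on $q_0,\dots,q_{r+t}$, and it is constant if $r+t<0$. If $r<0$, then all $p_t=p_0\circ\Phi^t$ are constant, which contradicts $\hat b\ne0$. So $r\ge0$, and $\tau$ has the form (\ref{tau}) for a smooth function $H$. The last component of (\ref{exact}) is
\begin{equation}
H\bigl(y,F(z)+b(z)u\bigr)=\hat F(\tau(z))+\hat b(\tau(z))u .
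\label{last}
\end{equation}
Differentiating once and twice at $u=0$ gives $\partial_rH\ne0$ and $\partial_r^2H=0$ everywhere. Thus $H$ is a stage, (\ref{last}) holds for all real $u$, and $G=KH$. So far only the regularity of $G$ has been used. Admissibility follows from Lemma \ref{lem:factor}.

Conversely, an admissible factorization gives the exact encoder $\tau\circ g^{-1}$. To write $\hat F$ with smooth bounded coefficients, use Hadamard's lemma near the origin, use the coefficients $\hat F(p)p_i/|p|^2$ away from it, and glue by a partition of unity.

\textbf{Step 2.} We first prove, for any regular $G=KH=K'H'$, that
\begin{equation}
E\subset E'\quad\Longrightarrow\quad K=K'M\ \text{ and }\ H'=MH\ \text{ for some stage }M.
\label{nest}
\end{equation}
This is trivial if $K'$ is a scalar. Otherwise $\tau'$ is constant on the connected fibers of $\tau$, so $\tau'=\sigma\circ\tau$ with $\sigma$ smooth. The map $\sigma$ satisfies (\ref{exact}) with $K$ as the plant and $K'$ as the model. Step 1 gives (\ref{nest}).

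Let $A=D\Phi(0)$. The subspace $E(0)$ is $A$-invariant, and $A|_{E(0)}$ has characteristic polynomial $P_H$. Since $A$ is a companion matrix,
\begin{equation}
E(0)=\ker P_H(A).
\label{kernel}
\end{equation}
If $P_{K'}$ divides $P_K$, then $E(0)\subset E'(0)$. The transitive group $\Gamma_n$ preserves both distributions, so $E\subset E'$. Now apply (\ref{nest}) and Lemma \ref{lem:factor}. The converse follows from $P_K=P_{K'}P_M$.
\end{proof}

\begin{remark}
For $m=n$, the stage $H$ is a scalar, which is the conclusion of \cite{zx}. A search should keep the largest exact order. Stopping at the first exact order can lose part of the state.
\end{remark}

\subsection{Comparison of Two Learned Models}

To compare two models, we need to extract the stages that they share.

\begin{lemma}
\label{lem:quotient}
Every invariant involutive distribution $E$ of a regular stage $G$ comes from a factorization $G=KH$ as in (\ref{tau}).
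\end{lemma}

\begin{proof}
Let $E$ have rank $r$ and put $m=n-r$. We may assume $0<r<n$. Write $\pi_l=(q_0,\dots,q_{l-1})$. Let $l\ge0$ be the largest integer such that $D\pi_l|_E$ is onto at every point.

\textbf{Step 1: each leaf projects onto $\R^l$.} Every point of $\R^l$ lies in an open ball $B$ over which $\pi_l$ has a section $\sigma$ with image in one leaf. For $\gamma\in\Gamma_{n-l}$, the map $\gamma\circ\sigma$ is again such a section. By transitivity, these sections cover $\pi_l^{-1}(B)$. Thus the projection of a leaf contains $B$ whenever it meets $B$. It is therefore open and closed.

\textbf{Step 2: $l=r$.} Suppose $l<r$. Let $Z$ be the nonempty set where $D\pi_{l+1}|_E$ has rank $l$. The rank of this map is determined by the rank of $V_0,\dots,V_{n-l-2}$ modulo $E$. These fields preserve $E$, so their transverse components in a foliation chart are constant on plaques. Hence $Z$ is a union of leaves. It is also $\Gamma_{n-l-1}$-invariant, so $Z=\pi_{l+1}^{-1}(Z')$ for some $Z'\subset\R^{l+1}$.

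By Step 1, each point of $\R^l$ extends to a point of $Z'$. We can therefore choose $z$ with $(q_t,\dots,q_{t+l})\in Z'$ for all $0\le t<n-l$. Then $\Phi^t(z)\in Z$ for these $t$. So on $E(z)$, each $dq_{t+l}$ is a linear combination of $dq_t,\dots,dq_{t+l-1}$. This gives $r\le l$, a contradiction.

The sections of Step 1 now show that $\pi_r$ restricts to a covering map on each leaf. Since $\R^r$ is simply connected, each leaf is a graph over $\R^r$.

\textbf{Step 3: construction of the stages.} Sliding along the leaves maps each fiber of $\pi_r$ diffeomorphically onto $\pi_r^{-1}(0)$. Let $H(z)$ be the coordinate $q_r$ of the image of $z$. Sliding is smooth and commutes with $\Gamma_{m-1}$, so $H=H(q_0,\dots,q_r)$. Each $H(w,\cdot)$ is a diffeomorphism of $\R$, and $H(0,q_r)=q_r$.

Define $\tau$ by (\ref{tau}). Its components $H\circ\Phi^t$ are constant on leaves. Its fibers are graphs over $\R^r$, so they are exactly the leaves. Since $y=\pi_r\circ\Phi^m$, the leaf $\tau^{-1}(p)$ has a unique point $\zeta(p)$ with $y=0$. The map $\zeta$ is smooth and $\zeta(0)=0$.

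By invariance, $p_{m-1}\circ\Phi_u$ is constant on leaves. Evaluating it at $z$ and at $\zeta(\tau(z))$ gives (\ref{last}) for all real $u$, with $\hat F=F\circ\zeta$ and $\hat b=b\circ\zeta$. Hence $H$ is a stage and $G=KH$.
\end{proof}

The following theorem is the main result.

\begin{theorem}
\label{thm:two}
Let $G=K_1H_1=K_2H_2$ be exact models of an admissible plant, with orders $m_1\le m_2$. After rescaling the two encoders,
\begin{equation}
\begin{aligned}
K_1&=K_0L, & H_1&=(R+NL)H_0,\\
K_2&=K_0(R+LN),\qquad & H_2&=LH_0 .
\end{aligned}
\label{normal}
\end{equation}
Here $K_0$ and $H_0$ are admissible, $L$ is a monic linear stage of order $k\ge0$, $R$ is a polynomial in $S$ of degree less than $k$ that is coprime to $L$, and $N$ is a stage of order $m_2-m_1$. For $k=0$, this means $L=1$ and $R=0$.
\end{theorem}

\begin{proof}
The argument has five steps:
\begin{itemize}
\item Step 1 removes the common stages $K_0$ and $H_0$.
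\item Step 2 finds a nilpotent Lie algebra among the input fields of the remaining stage.
\item Step 3 deduces that the remaining part of the shorter model is polynomial.
\item Step 4 uses (A2) to show that it is linear.
\item Step 5 determines the other three stages.
\end{itemize}
We repeatedly use the following fact:
\begin{itemize}
\item[$(*)$] If $X$ is a complete vector field, $h$ is bounded and nowhere zero, and $Xh=ch$ for a constant $c$, then $c=0$.
\end{itemize}
Indeed, the flow of $X$ multiplies $h$ by $e^{ct}$.

\textbf{Step 1.} Let $E_1,E_2$ be the two distributions, and let $\bar E$ be spanned by their sections and all iterated brackets of these. The transitive group $\Gamma_n$ preserves $E_1\cap E_2$ and $\bar E$. So both have constant rank, and both are involutive. They are preserved by $\Phi_u$ wherever it is a local diffeomorphism. For fixed $z$, the determinant $\det D\Phi_u=\pm(\partial_0F+u\,\partial_0b)$ vanishes for at most one $u$. By continuity, both distributions are invariant.

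Apply Lemma \ref{lem:quotient} and (\ref{nest}). If $E_1\cap E_2\ne0$, we can remove a common right factor of positive order from $H_1$ and $H_2$. If $\bar E\ne T\R^n$, we can remove a common left factor of positive order from $K_1$ and $K_2$. The remaining stages are regular by Lemma \ref{lem:factor}. Repeating this, we obtain
\[
K_i=K_0K_i',\qquad H_i=H_i'H_0,\qquad G'=K_1'H_1'=K_2'H_2',
\]
where nothing more can be removed.

Let $k\le k'$ be the orders of $K_1'$ and $K_2'$. If $k=0$, the theorem follows from Theorem \ref{thm:one}(2). Assume $k\ge1$. From now on, $n,F,b,\Phi,V_j,\tau_i,E_i$ refer to $G'$. Thus $E_1\cap E_2=0$ and $\bar E=T\R^n$. In particular $r=n-k\ge1$, and
\begin{equation}
\text{a smooth function constant on the fibers of both $\tau_1$ and $\tau_2$ is constant.}
\label{constant}
\end{equation}
Hats and the coordinates $p_t$ refer to $K_1'$, and $\beta$ is the gain of $H_1'$.

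\textbf{Step 2.} We claim that $\hat b$ is constant and that
\begin{equation}
[V_i,V_j]\in\R V_{i+1}+\dots+\R V_{j-1}\qquad\text{for }0<j-i\le k.
\label{nil}
\end{equation}
By applying $\Phi_*$, it suffices to take $i=0$.

Suppose first that $[V_0,V_j]$ is tangent to $\Delta_k$. This bracket projects under both $\tau_1$ and $\tau_2$. The projections of $V_0,\dots,V_{k-1}$ are pointwise independent under either map, since $k\le k'$. The coefficients of the bracket in this frame are therefore constant on both families of fibers. By (\ref{constant}), they are constant. Since $\Delta_{j+1}$ is involutive, we get
\[
[V_0,V_j]=c_0V_0+\dots+c_jV_j,\qquad c_i\in\R .
\]
Apply this to $q_{n-1-j}$ and to $q_{-1}$. Using (\ref{fields}) and $j\le n-1$, we obtain
\[
V_0(V_jq_{n-1-j})=c_j\,V_jq_{n-1-j},\qquad V_j(V_0q_{-1})=-c_0\,V_0q_{-1}.
\]
By (A1) and (\ref{fields}), the two functions in parentheses are bounded and nowhere zero. So $(*)$ gives $c_0=c_j=0$. This proves (\ref{nil}) for $j<k$. For $j=k$, it remains to show that $[V_0,V_k]$ is tangent to $\Delta_k$.

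We first show that $\hat b$ is constant. Put $v=b\circ\Phi^{-1}$ and $\hat v=\hat b\circ\hat\Phi^{-1}$. Since $V_0$ projects to $\hat V_0$,
\[
v=\beta(q_{k-1},\dots,q_{n-2})\;\hat v\circ\tau_1,
\qquad\text{and hence}\qquad
\partial_{n-1}v=(\partial_{k-1}\hat v)\circ\tau_1 .
\]
The same computation applies to $\tau_2$. By (\ref{constant}), $\partial_{n-1}v$ is constant, and it is zero because $v$ is bounded. Thus $\partial_{k-1}\hat v=0$.

For $0\le i\le k-2$, the proved cases of (\ref{nil}) give
\[
\hat V_i(\hat V_{k-1}p_0)=[\hat V_i,\hat V_{k-1}]p_0=0 .
\]
So $\hat V_{k-1}p_0=\hat b\circ\hat\Phi^{-k}$ depends only on $p_0$. Composing with $\hat\Phi^{k-1}$ shows that $\hat v$ depends only on $p_{k-1}$. Hence $\hat b$ is constant, and we rescale it to $1$.

Now (\ref{product}) gives $b=\beta(q_k,\dots,q_{n-1})$. By (\ref{fields}),
\[
V_kq_{r-1}=\beta(q_{-1},\dots,q_{r-2}).
\]
By Lemma \ref{lem:factor}, $\beta$ does not depend on its first argument. So $V_0$ annihilates this function. Also $V_0q_{r-1}=0$. The bracket $[V_0,V_k]$, which is tangent to $\Delta_{k+1}$, therefore annihilates $q_{r-1}$. It is thus tangent to $\Delta_k$, and (\ref{nil}) is proved.

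It follows that $\mathfrak n=\R V_0+\dots+\R V_k$ is a nilpotent Lie algebra. Indeed, by (\ref{nil}) the span of $V_i,\dots,V_j$ is the sum of the two ideals obtained by omitting $V_i$ or $V_j$. A sum of nilpotent ideals is nilpotent, so induction on $j-i$ applies.

\textbf{Step 3.} We use two standard results.
\begin{itemize}
\item A finite-dimensional Lie algebra spanned by complete vector fields integrates to an action of the simply connected Lie group \cite{palais}.
\item In a simply connected nilpotent Lie group, let $X_0,\dots,X_k$ be a basis of the Lie algebra whose initial segments span subalgebras. Then $s\mapsto\log(e^{s_0X_0}\cdots e^{s_kX_k})$ is a polynomial bijection with polynomial inverse \cite[Section 1.2]{cg}.
\end{itemize}
The group of $\mathfrak n$ acts on $\R^k$ through the fields $\hat V_j$. Choose $Y\in V_k+\R V_0+\dots+\R V_{k-1}$ whose projection vanishes at the origin. Both $(V_0,\dots,V_k)$ and $(V_0,\dots,V_{k-1},Y)$ are bases of the kind just described.

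Since $\hat b=1$, we have $\hat\Phi_u=e^{u\hat V_0}\circ\hat\Phi$. The state reached from rest in $k$ steps is therefore
\[
\theta(s)=\hat\Phi_{s_0}\circ\dots\circ\hat\Phi_{s_{k-1}}(0)=e^{s_0\hat V_0}\cdots e^{s_{k-1}\hat V_{k-1}}(0).
\]
The recurrence gives $p_0\circ\theta=s_{k-1}$. For $0<t<k$, it shows that $p_t\circ\theta-s_{k-1-t}$ depends only on $s_{k-t},\dots,s_{k-1}$. Moreover,
\[
\hat\Phi(\theta(s))=e^{s_0\hat V_1}\cdots e^{s_{k-1}\hat V_k}(0).
\]
Rewrite this group element in the basis $(V_0,\dots,V_{k-1},Y)$. The last factor fixes the origin, so $\hat\Phi(\theta(s))=\theta(s')$ with $s'$ polynomial in $s$. Hence $p_t\circ\theta=p_0\circ\hat\Phi^t\circ\theta$ is polynomial for all $t\ge0$. The map $\theta$ is polynomial and triangular with unit diagonal, so its inverse is polynomial. Therefore $\hat F=p_k$ is a polynomial in $p_0,\dots,p_{k-1}$.

\textbf{Step 4.} Suppose the polynomial $K_1'$ has degree $d\ge2$. Let $Q$ be its homogeneous part of degree $d$, and let $m_0$ be the order of $K_0$. Define $\Psi:\R^{m_0+k+1}\to\R^{m_0+1}$ by
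\[
\Psi(p)=\bigl(K_1'(p_t,\dots,p_{t+k})\bigr)_{0\le t\le m_0},
\]
and define $\Psi_\infty$ in the same way from $Q$.

Let $p_j$ be the last variable on which $Q$ depends. The Jacobian of $\Psi_\infty$ with respect to $p_j,\dots,p_{j+m_0}$ is triangular, with nonzero polynomials on its diagonal. So $\Psi_\infty$ is a submersion at some point of the open unit ball. On this ball, $\rho^{-d}\Psi(\rho\,\cdot)$ converges to $\Psi_\infty$ in $C^1$ as $\rho\to\infty$. By the inverse function theorem, there is $c>0$ such that $\Psi(\{|p|\le\rho\})$ contains a closed ball of radius $c\rho^d$ for all large $\rho$.

This image contains two points that differ only in the last coordinate, by $c\rho^d$. The gain of $K_0$ is bounded, so its values at these points differ by at least a fixed positive multiple of $\rho^d$. But both are values of $K_1=K_0K_1'$ on $\{|p|\le\rho\}$, and so are $O(\rho)$. This is a contradiction. Hence $K_1'=L=\sum_{i=0}^k l_iS^i$ is linear and monic.

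\textbf{Step 5.} Let $A_1$ be the companion matrix of $L$. It is invertible because $L$ is regular. The fields $\hat V_j=A_1^j\hat V_0$ are constant. By the Cayley--Hamilton theorem, the $r$ pointwise independent fields
\[
\sum_{i=0}^k l_iV_{i+j},\qquad 0\le j<r,
\]
form a frame of $E_1$. Each preserves $E_2$. So $[E_1,E_2]\subset E_1+E_2$, and Step 1 gives $E_1\oplus E_2=T\R^n$. In particular, $H_2'$ has order $k$ and $H_1'$ has order $k'$.

For $\xi\in\R^k$, define a vector field $X_\xi$ by $D\tau_1X_\xi=\xi$ and $D\tau_2X_\xi=0$. These fields span $E_2$. Checking both projections gives
\begin{equation}
[X_\xi,V_j]=0,\qquad D\Phi_u\,X_\xi=X_{A_1\xi}\circ\Phi_u .
\label{X}
\end{equation}
By the first identity and (\ref{fields}), the function $X_\xi q_0$ is annihilated by $V_0,\dots,V_{n-2}$. So $X_\xi q_0=\phi_\xi(q_0)$ for a function $\phi_\xi$ of one variable. The second identity then gives
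\[
X_\xi q_t=\phi_{A_1^t\xi}(q_t)\quad(0\le t<n),\qquad
X_\xi F+u\,X_\xi b=\phi_{A_1^n\xi}(F+bu).
\]
Since $A_1$ is invertible, the last equation makes every $\phi_\xi$ affine. So $X_\xi$ is an affine field and is complete. The same equation gives $X_\xi b=\kappa b$, where $\kappa$ is the slope of $\phi_{A_1^n\xi}$. By $(*)$, $\kappa=0$. Thus all $X_\xi$ are constant fields, and $E_2$ is a constant subspace.

By (\ref{X}), $D\Phi(0)|_{E_2}$ is similar to $A_1$, so $P_{H_2'}=P_L$. Hence $E_2$ consists of the initial blocks of the sequences $\eta$ with $L\eta=0$. The function $H_2'$ is constant along $E_2$, so it is a function of the linear form $L$. Being a stage, it is a multiple of $L$. We rescale so that $H_2'=L$.

The function $H_1'$ is the first component of $\tau_1$, so each derivative $X_\xi H_1'$ is constant. Therefore $H_1'(q+\eta)-H_1'(q)$ is a fixed linear form in $\eta\in\ker L$. Since $\eta$ is determined by $\eta_0,\dots,\eta_{k-1}$, this form equals $(R\eta)_0$ for a polynomial $R$ in $S$ of degree less than $k$. Then $H_1'-R$ is invariant under $\ker L$. It is thus a smooth function $N$ of $(Lq)_0,\dots,(Lq)_{k'-k}$. As $R$ does not involve $q_{k'}$, the function $N$ is a stage of order $k'-k=m_2-m_1$. We have
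\[
K_2'L=LH_1'=L(R+NL)=(R+LN)L,
\]
and cancelling $L$ proves (\ref{normal}).

By (\ref{kernel}) and $E_1\cap E_2=0$, the polynomials $P_{H_1'}$ and $P_L$ are coprime. So $R$ is coprime to $L$. Every finite block $s$ equals $Lp$ for a block $p$ with $|p|=O(|s|)$, so $K_0$ inherits (A2) from $K_0L$. Finally, $G=(K_2L)H_0$ and $K_2L$ is admissible. By Lemma \ref{lem:factor}, $H_0$ is admissible.
\end{proof}

\begin{remark}
Some reversibility assumption is needed. The pure delay $S$ has $\partial_0F=0$ and commutes with every stage. For a nonlinear stage $N$ of order one, $SN=NS$ then has two models of equal order, one of which is nonlinear. The assumptions of \cite{zx} also exclude this plant.
\end{remark}

\subsection{Extensions to Complete Cascade Decompositions}

An admissible stage of positive order is \emph{prime} if it is not a composition of two admissible stages of positive order. A \emph{complete decomposition} is a factorization $G=G_1\cdots G_s$ into primes. One exists by induction on the order.

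A \emph{rescaling} replaces two adjacent primes $(G_i,G_{i+1})$ by $(G_ic,c^{-1}G_{i+1})$ for a scalar $c$. An \emph{exchange} replaces two adjacent primes according to
\[
(L,\;R+NL)\ \longleftrightarrow\ (R+LN,\;L),
\]
with $L,R,N$ as in Theorem \ref{thm:two}. Since $L$ is prime, it is irreducible over $\R$ and has order one or two.

\begin{theorem}
\label{thm:three}
Let $G$ be an admissible plant.
\begin{enumerate}
\item The polynomials $P_K$ of its exact models, together with $1$, form a set closed under greatest common divisors and least common multiples.
\item Any two complete decompositions are connected by finitely many rescalings and exchanges. They have the same length, the same linear primes up to permutation and scaling, and the same ordered list of polynomials $P_{G_i}$ of nonlinear primes.
\item There are inequivalent exact models of order $m$ if and only if $G=K_0L_1L_2H_0$, where $K_0,H_0$ are admissible, $L_1\ne L_2$ are monic linear stages of equal order, and $K_0L_1$ has order $m$.
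\item If a complete decomposition has $\ell$ linear primes, then each order has at most $\binom{\ell}{\lfloor\ell/2\rfloor}$ inequivalent exact models. The bound is sharp. In particular, if $\ell\le1$, the exact model is unique at every order where one exists.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In (\ref{normal}), $P_L$ and $P_{R+LN}$ are coprime. So the admissible left factors $K_0$ and $K_2L$ give the greatest common divisor and the least common multiple.

(2) We use induction on the order. Let the two decompositions begin with $K_1$ and $K_2$. If $P_{K_1}=P_{K_2}$, these stages agree after rescaling, by Theorem \ref{thm:one}. We cancel them and use induction.

Otherwise apply Theorem \ref{thm:two}. Since both stages are prime, $k\ge1$ and $K_0$ is a scalar, which we absorb into $R$ and $N$. After rescaling, $K_1=L$ and $K_2=R+LN$. The stage $R+NL$ is admissible by Lemma \ref{lem:factor}, and we claim that it is prime. A proper factorization of it would give an exact model with polynomial $P_LD$, where $D$ is a nonconstant proper divisor of $P_{K_2}$. By (1), $D=\gcd(P_LD,P_{K_2})$ would belong to an exact model. By Theorem \ref{thm:one}(2), this contradicts the primality of $K_2$.

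Now choose a complete decomposition of $H_0$, or absorb $H_0$ if it is a scalar. The resulting decompositions $L(R+NL)H_0$ and $(R+LN)LH_0$ differ by one exchange, up to rescaling. Each has the same first prime as one of the given decompositions, and is connected to it by induction.

An exchange preserves $L$, and $P_{R+NL}=P_{R+LN}$. Each of $R+NL$ and $R+LN$ is linear exactly when $N$ is linear: compare with the linear part at the origin and cancel $L$. The stated invariants follow.

(3) Apply Theorem \ref{thm:two} with $m_1=m_2$. Then $N$ is a scalar $c$. Inequivalence gives $k\ge1$, and hence $R\ne0$. Take $L_1=L$ and $L_2=L+R/c$, and absorb $c$ into $H_0$. Conversely, $L_1$ and $L_2$ commute, so $K_0L_1$ and $K_0L_2$ are exact models with different poles.

(4) A complete decomposition of an exact model extends to one of $G$. By (2) and (\ref{normal}), all exact models of order $m$ have the same product of polynomials of nonlinear primes. By Theorem \ref{thm:one}, each is therefore determined by a subset of the $\ell$ linear primes, and these subsets have equal total order. None properly contains another. Sperner's theorem bounds the size of such a family by $\binom{\ell}{\lfloor\ell/2\rfloor}$. A linear plant with $\ell$ distinct nonzero real poles attains the bound.
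\end{proof}

\section{Results}
This section works out four examples exactly. No numerical experiments are reported.

\subsection{Admissible Systems}

\paragraph{Ambiguity from a Linear Stage}
Let $K_0=q_1-2q_0-\sin q_0$ and $H_0=q_1-3q_0-\sin q_0$, and put
\[
G=K_0\,(S-\tfrac12)(S-\tfrac13)\,H_0 .
\]
Two primes of equal order can be exchanged only if both are linear. So $G$ has exactly two complete decompositions up to rescaling. The numbers of inequivalent exact models of orders $1,2,3,4$ are $1,2,1,1$. For the linearization of $G$, they are $4,6,4,1$.

\paragraph{A Nonlinear Exchange}
Take $L=S-\frac12$, $R=1$ and $N=q_1-\sin q_0$. Then
\begin{align*}
R+NL&=q_2-\tfrac12q_1+q_0-\sin(q_1-\tfrac12q_0),\\
R+LN&=q_2-\tfrac12q_1+q_0-\sin q_1+\tfrac12\sin q_0 .
\end{align*}
Both stages are admissible. Both are prime, since their polynomial $\lambda^2-\frac32\lambda+\frac32$ has no real root. The plant $L(R+NL)$ has a linear exact model of order one and a nonlinear one of order two. Neither representation is a function of the other.

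\paragraph{Prime Systems of Every Order}
Let $G=q_n-2q_0-\varphi(q_{n-1})$, where $n\ge2$ and $\varphi\not\equiv0$ is smooth with compact support in $(0,\infty)$. Let $A=D\Phi(0)$, let $e$ be the last basis vector, and choose $a$ with $\varphi'(a)\ne0$. The sequence whose only nonzero entry is $a$ gives a trajectory from the origin back to the origin. Its Jacobian is $A^{n-1}(A+\varphi'(a)ee^T)A$.

For an invariant distribution, $E(0)$ is therefore preserved by $A^{\pm1}$ and by $ee^T$. If $e\in E(0)$, then $E(0)=\R^n$. Otherwise $e^TA^tE(0)=0$ for all integers $t$, so $E(0)=0$. Hence $G$ is prime, and only the true order attains zero loss.

\subsection{Failure of the Local Statement}
Theorems \ref{thm:two} and \ref{thm:three} cannot be proved by an expansion at the equilibrium. Consider
\[
G=(q_2-4q_0)(q_3-4q_1)
\]
near $q_t\equiv1$ and $u=9$, with the origin of each signal placed at its equilibrium value. This system is affine in $q_3$, and at the equilibrium $b=-\frac13$ and $\partial_0F=4$. Put
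\[
\Pi(q)=q_0q_1,\qquad K(p)=\frac{(p_1-4p_0)(p_2-4p_1)}{p_1}.
\]
Direct substitution gives
\[
G=\Pi\,(S-2)\,(S+2)=K\,\Pi .
\]

We show that $K$ has no local factorization into two stages of order one. In the coordinates $\eta=p_1-4p_0$ and $\xi=p_0/\eta$, its transition is
\[
(\xi,\eta)\mapsto\bigl(\eta/u,\;u(1+4\xi)\bigr).
\]
Its input fields at $u=9$ satisfy
\[
9V_0=\eta\,\partial_\eta-\xi\,\partial_\xi,\qquad V_0+V_1=\partial_\eta,\qquad 9(V_1+V_2)=\partial_\xi .
\]
A factorization would give an invariant line field. It would be constant, since both translations preserve it. It would be parallel to an axis, since $V_0$ preserves it. But the transition swaps the two axes, a contradiction. Thus $G$ has complete local decompositions of lengths three and two.

\section{Discussion}
We have described everything that an order search can return at zero loss for admissible single-input plants. The exact models form a finite lattice indexed by their poles, and the true state is its largest element. Nonlinearity creates no new ambiguity at a fixed order, since two models of equal order can differ only inside a linear stage.

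Several questions remain. We assumed smooth functions and an invertible zero-input transition, both of which go beyond the assumptions of \cite{zx}. We also required bounded learned coefficients. In proving (\ref{normal}), this is used only in Step 4, and we do not know whether it can be dropped. Our results concern zero loss and give no error bound for small positive loss. Finally, with several inputs the linearization can have infinitely many invariant subspaces, so the multi-input case needs a different argument.

\begin{thebibliography}{99}
\bibitem{ahuja1} K. Ahuja, J. Hartford, and Y. Bengio, ``Properties from mechanisms: An equivariance perspective on identifiable representation learning,'' arXiv:2110.15796, 2021.
\bibitem{ahuja2} K. Ahuja, J. Hartford, and Y. Bengio, ``Weakly supervised representation learning with sparse perturbations,'' in \emph{Advances in Neural Information Processing Systems}, 2022.
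\bibitem{zx} C. Zhang and Y. Xie, ``Identifiable representation and model learning for latent dynamic systems,'' arXiv:2410.17882, 2024.
\bibitem{zx2} C. Zhang and Y. Xie, ``Tracking control of latent dynamic systems with application to spacecraft attitude control,'' arXiv:2412.06342, 2024.
\bibitem{klindt} D. Klindt, Y. LeCun, and R. Balestriero, ``When does LeJEPA learn a world model?'' arXiv:2605.26379, 2026.
\bibitem{controlled} X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang, and S. E. Li, ``On the identifiability of controlled world models,'' arXiv:2607.22430, 2026.
\bibitem{broucke} F. J. Ghadieh and M. E. Broucke, ``Continuous time identification of linear systems: Extended version,'' arXiv:2606.10963, 2026.
\bibitem{ritt} J. F. Ritt, ``Prime and composite polynomials,'' \emph{Trans. Amer. Math. Soc.}, vol. 23, pp. 51--66, 1922.
\bibitem{ore} O. Ore, ``Theory of non-commutative polynomials,'' \emph{Ann. of Math.}, vol. 34, pp. 480--508, 1933.
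\bibitem{sedaghat} H. Sedaghat, \emph{Form Symmetries and Reduction of Order in Difference Equations}. CRC Press, 2011.
\bibitem{green} D. H. Green and K. R. Dimond, ``Nonlinear product-feedback shift registers,'' \emph{Proc. IEE}, vol. 117, 1970.
\bibitem{tsarev} S. P. Tsarev, ``On factorization of nonlinear ordinary differential equations,'' in \emph{Proc. ISSAC}, 1999.
\bibitem{gao} M. Zhang and X.-S. Gao, ``Decomposition of ordinary difference polynomials,'' \emph{J. Symbolic Comput.}, vol. 44, 2009.
\bibitem{boyd} S. Boyd and L. O. Chua, ``Uniqueness of a basic nonlinear structure,'' \emph{IEEE Trans. Circuits Syst.}, vol. 30, 1983.
\bibitem{cohn} P. M. Cohn, \emph{Free Rings and Their Relations}, 2nd ed. Academic Press, 1985.
\bibitem{krener} A. J. Krener, ``A decomposition theory for differentiable systems,'' \emph{SIAM J. Control Optim.}, vol. 15, 1977.
\bibitem{js} B. Jakubczyk and E. D. Sontag, ``Controllability of nonlinear discrete-time systems: A Lie-algebraic approach,'' \emph{SIAM J. Control Optim.}, vol. 28, pp. 1--33, 1990.
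\bibitem{palais} R. S. Palais, \emph{A Global Formulation of the Lie Theory of Transformation Groups}. Mem. Amer. Math. Soc., no. 22, 1957.
\bibitem{cg} L. Corwin and F. P. Greenleaf, \emph{Representations of Nilpotent Lie Groups and Their Applications, Part I}. Cambridge University Press, 1990.
\end{thebibliography}

\end{document}
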